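# The Price of Parameter-Freeness in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints when the learner is told neither the Lipschitz constant $G$ of the costs nor a bound on the comparator's norm. Without constraints, either parameter can be dispensed with at logarithmic cost or less. We show that constraints make the cost polynomial, and we determine it. In high dimension, an algorithm whose cumulative constraint violation is at most $Q$ must have regret of order

$$G\cdot\min\Big\{MT,\ \sqrt{TM(M+P)}+\frac{M^2(M+P)\,T^2}{Q^2}\Big\}$$

against feasible comparators of norm $M$ and path length $P$, even if the origin satisfies every constraint. The bound holds for each pair $(M,P)$ separately and has a dimension-dependent form. One algorithm with first-order feedback attains it, up to logarithmic factors, for all nontrivial pairs with $M\le\sqrt T$. In particular, once $G$ is unknown, the regret $(1+P)\sqrt T$ and violation $T^{3/4}$ of Supantha and Sinha are jointly optimal at every path length $P\le\sqrt T$.

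We also consider regret proportional to $(\sum_t\|\nabla f_t(x_t)\|^2)^{1/2}$, as in their AHAG subroutine. This forces linear violation in dimension one if the comparator may move once. For fixed comparators, the optimal violation is $\tilde\Theta(T^{(d-1)/(d+5)})$ in dimension $d$.

## 1 Introduction

Online Convex Optimization (OCO) models a learner who picks actions $x_1,\dots,x_T$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_t)$, where the convex cost $f_t$ is disclosed only after $x_t$ is chosen. In Constrained OCO (COCO), a convex constraint $g_t(x)\le0$ is disclosed along with the cost. The learner is judged by its regret against feasible comparators and by its cumulative constraint violation (CCV).

Supantha and Sinha (2025) gave two COCO algorithms with *universal* dynamic regret bounds, which hold against every feasible comparator sequence in terms of its path length $P$. The CCV bound of the first depends on the minimizers of the costs. The second has regret $\tilde O((1+P)\sqrt T)$ and CCV $\tilde O(T^{3/4}+\sqrt{T(1+\mathbb P^\star)})$, where $\mathbb P^\star$ is the shortest feasible path length. They regard the linear dependence on $P$ as suboptimal, and they ask for joint lower bounds on the two metrics.

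Their paper also takes two steps toward removing prior knowledge. Its OCO subroutine AHAG has regret $\tilde O\big(\sqrt{(1+P)\sum_t\|\nabla f_t(x_t)\|^2}\big)$ without knowing a Lipschitz constant, and a remark explains how the first algorithm can do without the diameter $D$. Nevertheless, both COCO algorithms are tuned with the Lipschitz constant, and the second is also tuned with $D$. This raises the following question.

> *Can the regret adapt to the scale of the costs and of the comparator, while the CCV bound depends on the constraints alone?*

We show that it can do so only at a polynomial price. A learner drawn into a region that is later declared infeasible has gained a lead over the feasible comparators. When the scales are known, it can spend this lead on acting more cautiously. When later costs may be much larger, or the comparator much farther away, the lead is worthless and the learner can be drawn in again.

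**Our Contribution**

1. We prove a joint lower bound on regret and CCV for every comparator norm and path length (Theorem 3). It applies to randomized algorithms with full feedback, linear costs, affine constraints and a feasible origin. For $d\ge\sqrt T$, even *static* regret $O(G\sqrt T)$ forces CCV $\Omega(T^{3/4})$ when $G$ is unknown, whereas $\tilde O(\sqrt T)$ is achievable when $G$ is known.
2. We give one algorithm that matches this bound up to logarithmic factors (Theorem 8). On a bounded domain, it suffices to run a single component of it. That component recovers the second guarantee of Supantha and Sinha without knowing $G$, and is optimal up to constants (Corollary 6).
3. We show that the usual parameter-free regret bound on $\mathbb R^d$ forces CCV $e^{\Omega(T)}$, even when $G$ is known (Corollary 4).
4. We determine the price of gradient-adaptive regret in every dimension (Theorems 9 and 11). The matching algorithm has CCV $\tilde O(T^{1/7})$ in the plane.

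### 1.1 Related Works

**COCO with Static Regret Guarantees:** Sinha and Vaze (2024) obtained regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$. They also proved an $\Omega(\sqrt d)$ lower bound on the CCV for $d\le T$. At regret $O(\sqrt T)$, the CCV has since been reduced to $O(\sqrt T)$ in fixed dimension (Sarkar and Sinha, 2026; Sarkar and Chakrabartty, 2026) and to $O(T^{1/3})$ in the plane (Balasundaram et al., 2026a). These algorithms are given $G$ and $D$. Balasundaram et al. (2026b) proved a lower bound of $\Omega(T^{(d-1)/(2d)})$ for one specific algorithm. We use their arrangement of spherical caps in Lemma 1.

**COCO with Dynamic Regret Guarantees:** For known $P$ and regret $O(\sqrt{T(1+P)})$, Cao and Liu (2018) obtained violation $O(T^{3/4}(1+P)^{1/4})$, and Lekeufack and Jordan (2024) obtained $\tilde O(\sqrt{T(1+P)})$. Abdullah et al. (2026) extended the universal bounds to memory and predictions. The last two works have data-dependent regret bounds, but their Lyapunov analysis leaves an additive term that does not shrink with the costs. Theorem 9 shows that such a term cannot be removed.

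**Parameter-free OCO:** Without constraints, an unknown $G$ costs a constant factor (Orabona and Pál, 2018). An unknown comparator norm costs a logarithmic factor (McMahan and Orabona, 2014; Jacobsen and Cutkosky, 2022). Obstructions appear when both are unknown (Cutkosky and Boahen, 2016; Mhammedi and Koolen, 2020). With constraints, each parameter is an obstruction by itself.

**Convex Body Chasing:** Fixing the signs of a hidden point one coordinate at a time goes back to Friedman and Linial (1993). Sarkar and Chakrabartty (2026), building on work of Krishna et al., prove a $\sqrt{\log T}$ movement lower bound by waiting until the learner's mean action approaches a target and then cutting the target off. Our adversary combines these two devices with growing costs. Algorithm 1 is a regularized form of the functional Steiner point of Sellke (2020); see also Argue et al. (2020).

| Reference | Regret, up to constants | CCV | Known | Dimension |
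|---|---|---|---|---|
| Sinha and Vaze (2024) | $G\sqrt T$, static | $\tilde O(\sqrt T)$ | $G,D$ | any |
| Lekeufack and Jordan (2024) | $G\sqrt{T(1+P)}$ | $\tilde O(\sqrt{T(1+P)})$ | $G,D,P$ | any |
| Supantha and Sinha (2025) | $G(1+P)\sqrt T\log\log T$ | $\tilde O(T^{3/4})$ | $G,D$ | any |
| **This paper** | $G\sqrt T$, static | $\Theta(T^{3/4})$ | $D$ | $d\ge\sqrt T$ |
| **This paper** | $G\sqrt{T(1+P)}$ | $\Theta(T^{3/4}(1+P)^{1/4})$ | $D,P$ | $d\ge\sqrt T$ |
| **This paper** | $GM^2(M+P)\sqrt T$, where this is at most $GMT$ | $\tilde\Theta(T^{3/4})$ | none | $d\ge T$ |
| **This paper** | $GM\sqrt{T\ln(MT)}$, static | $e^{\Omega(T)}$ | $G$ | any |
| **This paper** | $\sqrt{(1+P)V}$ | $\Theta(T)$ | $D$ | any |
| **This paper** | $\sqrt V$, static | $\tilde\Theta(T^{(d-1)/(d+5)})$ | $D$ | any |

*Table 1: CCV when the origin is always feasible. Here $V$ is the sum of the squared norms of the cost gradients.*

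## 2 Problem Statement and Performance Metrics

The decision set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, contains the origin, and may be unbounded. The horizon $T\ge3$ is known. We write $\mathbb B$ for the Euclidean unit ball, and $c,C$ for positive absolute constants that may change from line to line.

On round $t$, the learner plays $x_t\in\mathcal X$ and then receives convex functions $f_t$ and $g_t$. Each set $\{x\in\mathcal X:g_t(x)\le0\}$ is nonempty. The subgradients of $g_t$ supplied to the learner have norm at most one, which fixes the unit of violation. For $\nabla_t\in\partial f_t(x_t)$, put

$$G_t=\max_{s\le t}\|\nabla_s\|,\qquad G=G_T,\qquad V=\sum_{t=1}^T\|\nabla_t\|^2 .$$

**Definition (Comparators and metrics).** A sequence $u=u_{1:T}$ in $\mathcal X$ is *feasible* if $g_t(u_t)\le0$ for all $t$. Its *radius* is $M(u)=\max\{1,\max_t\|u_t\|\}$, and its *path length* is $P(u)=\sum_{t\ge2}\|u_t-u_{t-1}\|$. The two metrics are

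$$\mathrm{Regret}(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{CCV}=\sum_{t=1}^T g_t^+(x_t).$$

**Definition (Frontier).** For a violation budget $Q>0$, let

$$N_Q(M)=\max\Big\{\frac{Q}{M\sqrt d},\frac{Q^2}{M^2T}\Big\},\qquad 
\mathcal R_Q(M,P)=\sqrt{TM(M+P)}+\frac{(M+P)T}{N_Q(M)} .$$

We will see that $N$ trips to distance $M$ can cost a violation of order $M\min\{\sqrt d\,N,\sqrt{TN}\}$. Thus $N_Q(M)$ is the number of trips that the budget pays for. For $d\ge T$, the quantity $G\min\{MT,\mathcal R_Q(M,P)\}$ is the expression in the abstract.

**Definition (Simple instances).** An instance is *simple* if it is fixed in advance, its costs are linear with $G\le1$, its constraints are affine, and $g_t(0)\le0$ for all $t$.

Our lower bounds use only simple instances. They allow full feedback and randomized algorithms with integrable actions, with both metrics taken in expectation. Our algorithms are deterministic. They use only $\nabla_t$ and the set

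$$H_t=\{x\in\mathbb R^d: g_t(x_t)+\langle\nabla g_t(x_t),x-x_t\rangle\le0\}.$$

This set contains every point that is feasible on round $t$, and

$$g_t^+(x_t)\le \mathrm{dist}(x_t,H_t).\tag{1}$$

**Remark.** Supantha and Sinha use one Lipschitz constant for the costs and the constraints. If both bounds may scale with the larger of the two constants, restarting whenever it doubles removes the need to know it. We keep the constants apart because cost and violation are measured in different units.

## 3 COCO with Unknown Scales: Lower Bounds

The adversary needs many targets that can be cut off one at a time. The following lemma is proved in Appendix A.1.

**Lemma 1.** Let $m,K\ge1$ be integers and $0<h\le K^{-2/(m+1)}/32$. There are points $p_1,\dots,p_K\in\mathbb R^m$ and unit vectors $v_1,\dots,v_K$ such that

$$\|p_k\|\le\tfrac12\quad\text{and}\quad\langle v_k,p_k\rangle\ge h\quad\text{for all }k,\tag{2}$$

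$$\langle v_k,p_k-p_j\rangle\ge h\quad\text{for all }j>k.\tag{3}$$

All our lower bounds come from the next construction.

**Lemma 2.** Let $\mathcal X\supseteq\mathbb B$, and let $(p_k,v_k)_{k\le K}$ in $\mathbb R^m$ satisfy (2). Let $n,J,b$ be positive integers with $m+b-1\le d$ and $K(n+Jb)\le T$. For every algorithm, there is a simple instance on which one of the following holds.

- **(i)** $\mathrm{CCV}\ge KJh\sqrt b/8$.
- **(ii)** $V\le2nG^2$, and some feasible sequence $u$ in $\mathbb B$ with $P(u)\le2J-1$ has $\mathrm{Regret}(u)>Gnh/8$.

If $J=1$, the sequence in (ii) moves at most once. If (3) holds as well, it can be taken constant.

**Proof.** Let $\bar x_t$ be the expected action when the functions of rounds $1,\dots,t-1$ are fixed. We choose $f_t$ and $g_t$ from $\bar x_1,\dots,\bar x_t$, so the instance does not depend on the learner's random bits. By linearity, the expected regret equals that of $\bar x_{1:T}$. By Jensen's inequality, the expected CCV is at least that of $\bar x_{1:T}$.

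Write points as $(z,y)\in\mathbb R^m\times\mathbb R^{d-m}$, and let $\bar x_t=(z_t,y_t)$. Put

$$\phi_k(z)=\langle v_k,z-p_k\rangle+h/2,\qquad \Lambda_k=(1+8/h)^{k-K}.$$

*The instance.* There are $K$ phases. Each phase consists of $J$ sweeps, and a sweep ends with its $b$-th cut round. A round of phase $k$ has one of two types.

- If $\phi_k(z_t)<h/4$, it is a *lure round*. Set $f_t(z,y)=-\Lambda_k\langle v_k,z\rangle$ and $g_t=0$.
- Otherwise it is a *cut round*, say the $l$-th of its sweep. Set $f_t=0$ and
$$g_t(z,y)=\tfrac12\big(\phi_k(z)/\sqrt b-\sigma_l\,y_l\big),$$
where $\sigma_l\in\{\pm1\}$ satisfies $\sigma_l y_{t,l}\le0$. For $l=b$, omit the term $\sigma_ly_l$.

Stop when all phases are complete, or as soon as some phase has had $n$ lure rounds. This takes at most $K(n+Jb)$ rounds. Set $f_t=g_t=0$ afterwards. The constraints are 1-Lipschitz, and $\phi_k(0)\le-h/2$ by (2). Hence the instance is simple.

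*All phases are completed.* Each of the $KJb$ cut rounds has violation at least $h/(8\sqrt b)$. This gives (i).

*Phase $k$ reaches $n$ lure rounds.* Then $G=\Lambda_k$ and $V\le n\sum_{j\le k}\Lambda_j^2\le2nG^2$.

For sweep $i$ of this phase, define $u^{(i)}=(p_k,y^{(i)})$ as follows. Set $y^{(i)}_l=\sigma_lh/(2\sqrt b)$ for each cut $l<b$ made in that sweep, and set the other coordinates of $y^{(i)}$ to zero. Since $h\le1/2$, this point lies in $\mathbb B$. Since $\phi_k(p_k)=h/2$, it satisfies those cuts with equality.

Let $u_t=0$ before phase $k$ and on the $b$-th cut of each sweep. Let $u_t=u^{(i)}$ on the other rounds of sweep $i$, and keep $u_t$ fixed after the stop. This sequence is feasible. The last sweep is unfinished, so the sequence moves at most $2J-1$ times, each time by at most one.

If $J=1$ and (3) holds, use $u^{(1)}$ before phase $k$ as well. It satisfies the constraints of each phase $j<k$, because $\phi_j(p_k)\le-h/2$ and $|y^{(1)}_l|\le h/(2\sqrt b)$.

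Each lure round of phase $k$ contributes $\Lambda_k\langle v_k,p_k-z_t\rangle>\Lambda_kh/4$ to the regret. On a lure round of phase $j<k$ we have $\langle v_j,z_t\rangle\le1/2$, and the comparator's $z$-component has norm at most $1/2$. Such a round therefore contributes at least $-\Lambda_j$. Since $\sum_{j<k}\Lambda_j\le\Lambda_kh/8$,

$$\mathrm{Regret}(u)>n\Lambda_kh/4-n\Lambda_kh/8=Gnh/8.\qquad\blacksquare$$

**Theorem 3 (Joint lower bound).** Let $M\ge1$, $P\ge0$ and $\mathcal X\supseteq M\mathbb B$. Assume that $P\ge M$ or $d\ge\ln T$. Suppose that, on every simple instance, an algorithm has

- $\mathrm{CCV}\le Q$, and
- $\mathrm{Regret}(u)\le GR$ for every feasible $u$ with $M(u)\le M$ and $P(u)\le P$.

Then

$$R\ \ge\ c\,\min\{MT,\ \mathcal R_Q(M,P)\}.$$

**Proof.** Dividing lengths and function values by $M$ replaces $(M,P,Q,R)$ by $(1,P/M,Q/M,R/M)$ and preserves gradients. So assume $M=1$.

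*The first term.* We repeat the unconstrained argument of Zhang et al. (2018). Take $g_t=0$, and let $f_t$ be the first coordinate times an independent random sign. Split the horizon into $S=\min\{T,1+\lfloor P/2\rfloor\}$ blocks of length at least $\lfloor T/S\rfloor$. On each block, let the comparator be the better of $\pm e_1$. The learner's expected cost is zero, so Khintchine's inequality gives

$$R\ge\tfrac12\sqrt{TS}\ge\tfrac13\min\{T,\sqrt{T(1+P)}\}.$$

There is nothing more to prove unless $R\le c_0T$ for a small constant $c_0\le1/9$. In that case $R\ge\frac13\sqrt{T(1+P)}$, and hence $1+P\le9R^2/T\le R$.

*The second term.* Put

$$h=e^{-4}/32,\qquad n=\lceil8R/h\rceil,\qquad J=\max\{1,\lfloor(1+P)/2\rfloor\}.$$

Then $(1+P)/4\le J\le n$, and $2n\le T$ if $c_0$ is small enough. For any integer $1\le K\le T/(2n)$, let

$$b=\min\{\lceil d/2\rceil,\lfloor T/(2KJ)\rfloor\}.$$

We have $b\ge1$ and $K(n+Jb)\le T$. Choose the targets as follows.

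- If $P\ge1$, take $m=1$, $p_k=1/2$ and $v_k=1$. The comparator in (ii) then has path length at most $2J-1\le P$.
- If $P<1$, then $J=1$ and $d\ge\ln T$. Take $m=\lceil d/2\rceil$. Lemma 1 applies because $K^{-2/(m+1)}\ge T^{-4/d}\ge e^{-4}$. The comparator in (ii) is then constant.

In both cases $m+b-1\le d$, and (ii) contradicts the regret guarantee. So (i) holds, which gives

$$Q\ge c\min\{\sqrt d\,KJ,\ \sqrt{TKJ}\}.\tag{4}$$

Thus $KJ\le CN_Q(1)$. For $K=\lfloor T/(2n)\rfloor$ we also have $KJ\ge c(1+P)T/R$. Therefore $R\ge c(1+P)T/N_Q(1)$. $\blacksquare$

A single phase involves no change in the scale of the costs. It therefore isolates the price of an unbounded domain.

**Corollary 4 (Known Lipschitz constant).** Let $\mathcal X=\mathbb R^d$, and consider simple instances whose cost gradients have norm 0 or 1. Suppose an algorithm has regret at most $MT/48$ against every fixed feasible point of norm at most $M$. Then it has $\mathrm{CCV}\ge M\sqrt{\min\{d,T/2\}}/16$ on one of these instances.

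**Proof.** Rescale to $M=1$. Apply Lemma 2 with $K=J=m=1$, $v_1=1$, $p_1=h=1/2$, $n=\lfloor T/2\rfloor$ and $b=\min\{d,\lceil T/2\rceil\}$. Condition (3) is vacuous. Alternative (ii) would give regret greater than $n/16\ge T/48$, so (i) holds. $\blacksquare$

The usual parameter-free bound $O(1+\|u\|\sqrt{T\ln(1+\|u\|T)})$ meets this hypothesis with $M=e^{\Omega(T)}$. It therefore forces exponential CCV. Even the bound $O((1+\|u\|^2)\sqrt T)$ of untuned gradient descent meets it with $M=\Omega(\sqrt T)$, which forces linear CCV when $d\ge T$. This is consistent with the remark of Supantha and Sinha on their first algorithm, whose CCV bound depends on the costs.

**Remark (Range of the gradients).** If nonzero gradient norms must lie in $[1/\kappa,1]$, inequality (4) still holds for $K$ of order $\min\{1+\ln\kappa,\,T/R\}$. In high dimension the lower bound thus grows as $\sqrt{\ln\kappa}$ until it saturates. Its full strength needs an exponentially large range.

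## 4 Parameter-free COCO with First-order Feedback

### 4.1 Preliminaries: A Single Radius

Algorithm 1 has a radius $r$ and a step size $\eta$, and plays in $\mathcal K=\mathcal X\cap r\mathbb B$. We describe it for $r=1$. For general $r$, run it on $\mathcal K/r$ and $H_t/r$, and multiply its actions by $r$.

> **Algorithm 1: Regularized functional Steiner point**
>
> Let $W_0=0$ and $q_\theta(x)=\frac12\|x\|^2-\langle\theta,x\rangle$. Write $z_t(\theta)$ for the minimizer of $W_t+q_\theta$ on $\mathcal K$. On round $t$:
>
> 1. Play $x_t=\mathbb E\,z_{t-1}(\theta)$, where $\theta$ is uniform on $\mathbb B$.
> 2. Receive $\nabla_t$ and $H_t$. Put $\ell_t=\nabla_t/G_t$, with $0/0=0$.
> 3. Set $W_t(x)=\min_{y\in\mathcal K\cap H_t}\{W_{t-1}(y)+\eta\langle\ell_t,y\rangle+2\|x-y\|\}$.

**Lemma 5.** Feed Algorithm 1 arbitrary vectors $\nabla_t$ and closed convex sets $H_t$. Suppose that $u_t\in\mathcal K\cap H_t$ for all $t$. Put $P=P(u)$ and $B=4+P/r+\eta T$. Then

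$$\sum_t\langle\nabla_t,x_t-u_t\rangle\le G\Big(\frac{8r+2P}{\eta}+\frac{\eta rT}{2}\Big),$$

$$\sum_t\mathrm{dist}(x_t,H_t)\le2r\min\big\{B\sqrt{2d\ln(2T)},\ \sqrt{TB}\big\}.$$

**Proof.** By scaling, take $r=1$. Each $W_t$ is convex and 2-Lipschitz. Let $\Psi_t(\theta)=\min_{\mathcal K}(W_t+q_\theta)$, and fix $\theta\in\mathbb B$.

Since $q_\theta$ is 2-Lipschitz on $\mathcal K$, the function $x\mapsto2\|x-y\|+q_\theta(x)$ is minimized over $\mathcal K$ at $x=y$. Hence

$$\Psi_t(\theta)=\min_{y\in\mathcal K\cap H_t}\{W_{t-1}(y)+q_\theta(y)+\eta\langle\ell_t,y\rangle\}.$$

The minimizer here also minimizes $W_t+q_\theta$, so it equals $z_t(\theta)$. In particular, $x_{t+1}\in H_t$. Strong convexity of $W_{t-1}+q_\theta$ gives

$$\Psi_t-\Psi_{t-1}\ \ge\ \eta\langle\ell_t,z_t\rangle+\tfrac12\|z_t-z_{t-1}\|^2\ \ge\ \eta\langle\ell_t,z_{t-1}\rangle-\eta^2/2.\tag{5}$$

In the other direction, taking $y=u_t$ in the recursion gives, for each $s$,

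$$W_T(u_T)\le W_{s-1}(u_s)+2P+\eta\sum_{t\ge s}\langle\ell_t,u_t\rangle.$$

Each of $W_{s-1}$ and $q_\theta$ varies by at most 4 on $\mathcal K$. Therefore

$$\Psi_T-\Psi_{s-1}\le8+2P+\eta\sum_{t\ge s}\langle\ell_t,u_t\rangle.\tag{6}$$

**Bounding Regret:** Sum (5), apply (6), and average over $\theta$. For every $s$, this gives

$$\sum_{t\ge s}\langle\ell_t,x_t-u_t\rangle\le(8+2P)/\eta+\eta T/2.$$

Multiply by $G_s-G_{s-1}\ge0$, where $G_0=0$, and sum over $s$. This proves the first claim.

**Bounding CCV:** We have $\mathrm{dist}(x_t,H_t)\le\|x_{t+1}-x_t\|$. Put $\Delta_t=\Psi_t-\Psi_{t-1}+\eta$. By (5) and (6), for every $\theta\in\mathbb B$,

$$\Delta_t\ge\tfrac12\|z_t-z_{t-1}\|^2,\qquad\sum_t\Delta_t\le2B.$$

Jensen's inequality gives $\sum_t\|x_{t+1}-x_t\|^2\le4B$. So the total movement is at most $2\sqrt{TB}$.

For the other bound, note that $\Psi_t$ is continuously differentiable with gradient $-z_t$. By the divergence theorem,

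$$x_{t+1}-x_t=-d\,\mathbb E[\Delta_t(\omega)\,\omega],$$

where $\omega$ is uniform on the unit sphere. Let $a_t$ be a unit vector along $x_{t+1}-x_t$. Then

$$\sum_t\|x_{t+1}-x_t\|\le2dB\ \mathbb E\max_t|\langle\omega,a_t\rangle|\le2B\sqrt{2d\ln(2T)}.$$

The last step holds because each $\langle\omega,a_t\rangle$ is sub-Gaussian with variance proxy $1/d$. $\blacksquare$

Convexity of the costs and (1) now give the following.

**Corollary 6.** If $\mathcal X\subseteq\mathbb B$, Algorithm 1 with $r=1$ satisfies, for every feasible $u$,

$$\mathrm{Regret}(u)\le G\Big(\frac{8+2P(u)}\eta+\frac{\eta T}2\Big),\qquad\mathrm{CCV}\le2\sqrt{T(4+\mathbb P^\star+\eta T)}.$$

With $\eta=T^{-1/2}$, the regret is $O(G(1+P)\sqrt T)$ and the CCV is $O(T^{3/4}+\sqrt{T\mathbb P^\star})$. For $\mathcal X=\mathbb B$ and $d\ge\sqrt T$, Theorem 3 shows that no algorithm with this CCV improves the order of the regret at even one value of $P\le\sqrt T$. With $\eta=\sqrt{(1+P)/T}$, we obtain the rate $T^{3/4}(1+P)^{1/4}$ in Table 1.

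### 4.2 All Radii at Once: Design and Analysis

Call a feasible sequence of radius $M$ and path length $P$ *affordable* if

$$M\le\sqrt T\qquad\text{and}\qquad1+P/M\le N_Q(M).$$

When the second condition fails, the lower bound of Theorem 3 is already of order $MT$.

We combine copies of Algorithm 1 using multi-scale exponential weights (Bubeck et al., 2017; Chen et al., 2021). Appendix A.2 proves the version we need, in which experts may be retired.

**Lemma 7.** Consider $E$ experts over at most $T$ rounds. Expert $i$ has losses in $[-\bar Gr_i,\bar Gr_i]$, where $\bar G$ and $r_i\ge1$ are known. Any expert may be retired at the end of a round. There is a rule that weights only the remaining experts and has regret at most $\bar Gr_i\sqrt T\,(3+2\ln(Er_i))$ against each expert $i$ that is never retired.

> **Algorithm 2: Parameter-free COCO with budget $Q\ge1$**
>
> Create a copy of Algorithm 1 with radius $r$ and step size $k/T$ for all powers of two $r,k$ with $1\le r<2\min\{\sqrt T,Q\}$ and $1\le k\le T$. Set $\bar G=0$. On round $t$:
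>
> 1. Play the average $x_t$ of the remaining copies' actions $x^i_t$, with the weights of Lemma 7. If no copy remains, play 0.
> 2. Give $\nabla_t$ and $H_t$, computed at $x_t$, to all remaining copies. Retire copy $i$ if its set $\mathcal K$ misses $H_t$, or if $\sum_{s\le t}\mathrm{dist}(x^i_s,H_s)>30Q\sqrt{\ln(2T)}$.
> 3. If $\|\nabla_t\|\le\bar G$, give the losses $\langle\nabla_t,x_t^i\rangle$ to the weighting rule. Otherwise set $\bar G=2\|\nabla_t\|$ and restart the weighting rule only.

**Theorem 8.** If an affordable sequence exists, Algorithm 2 has $\mathrm{CCV}=O(Q\log^{5/2}T)$. For every affordable $u$, with $M=M(u)$ and $P=P(u)$,

$$\mathrm{Regret}(u)=O\big(G\,\mathcal R_Q(M,P)+GM\sqrt T\log T\big).$$

**Proof.** Fix an affordable $u$ and put $N=N_Q(M)$. Since $N\ge1$, we have $M\le Q$. Consider the copy $i$ with $r\in[M,2M)$ whose $k$ is the largest power of two not exceeding $\min\{N,\sqrt{T(1+P/M)},T\}$.

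For this copy, $u_t\in\mathcal K\cap H_t$ on every round, and $B=4+P/r+k\le5N$. The definition of $N$ gives $M\min\{\sqrt d\,N,\sqrt{TN}\}\le Q$. By Lemma 5, the copy's total distance is at most $20\sqrt2\,Q\sqrt{\ln(2T)}$. Hence it is never retired.

**Bounding CCV:** By (1) and convexity, $g_t^+(x_t)$ is at most the sum of $\mathrm{dist}(x_t^j,H_t)$ over the remaining copies $j$. Each copy contributes at most $30Q\sqrt{\ln(2T)}$ before its last round. On its last round it contributes at most $\|x_t^j-u_t\|\le3Q$. There are $O(\log^2T)$ copies, which proves the CCV bound.

**Bounding Regret:** By Lemma 5, the choice of $k$, and the bound $1+P/M\le2T$,

$$\sum_t\langle\nabla_t,x_t^i-u_t\rangle\le G\big((8r+2P)T/k+rk/2\big)=O(G\,\mathcal R_Q(M,P)).$$

It remains to bound $\sum_t\langle\nabla_t,x_t-x_t^i\rangle$. Successive values of $\bar G$ more than double and never exceed $2G$, so they sum to at most $4G$. By Lemma 7, the rounds without a restart contribute $O(GM\sqrt T\log T)$. A round with a restart contributes at most $4\sqrt T\|\nabla_t\|$, and these norms sum to at most $2G$. $\blacksquare$

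Theorems 3 and 8 match up to logarithmic factors for affordable comparators, except when $P<M$ and $d<\ln T$. Some such exception is necessary, since Theorem 11 below beats the formula for fixed comparators in the plane.

## 5 COCO with Gradient-Adaptive Regret

AHAG promises more than adaptation to $G$, because its regret scales with $\sqrt V$ instead of $G\sqrt T$. We now determine what this promise costs under constraints.

### 5.1 Lower Bounds

**Theorem 9.** Let $\mathcal X=\mathbb B$, $\gamma\ge1$ and $T\ge C\gamma^2$. Suppose that, on every simple instance, an algorithm has $\mathrm{Regret}(u)\le\gamma\sqrt V$ for every constant feasible $u$. Then on some simple instance,

$$\mathrm{CCV}\ge c\,(T/\gamma^2)^{(d-1)/(d+5)}.$$

If the guarantee also covers feasible sequences that move once by a distance of at most one, then $\mathrm{CCV}\ge cT/\gamma^2$ on some simple instance, for every $d\ge1$.

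**Proof.** Use Lemma 2 with $J=b=1$ and $n=\lceil128\gamma^2/h^2\rceil$. Alternative (ii) would give

$$\mathrm{Regret}(u)>Gnh/8\ge\gamma G\sqrt{2n}\ge\gamma\sqrt V,$$

which is impossible whenever $u$ is covered by the guarantee. Since $n+1\le130\gamma^2/h^2$, we then obtain $\mathrm{CCV}\ge Kh/8$ provided that $130K\gamma^2/h^2\le T$.

For the first claim, use Lemma 1 with $m=d$ and $h=K^{-2/(d+1)}/32$. The condition becomes $C_0\gamma^2K^{(d+5)/(d+1)}\le T$, where $C_0=130\cdot32^2$. Take

$$K=\big\lfloor(T/(C_0\gamma^2))^{(d+1)/(d+5)}\big\rfloor.$$

The CCV is then at least $K^{(d-1)/(d+1)}/256$, as required.

For the second claim, take $m=1$, $v_k=1$, $p_k=h=1/2$ and $K=\lfloor T/(520\gamma^2)\rfloor$. $\blacksquare$

A COCO algorithm with the regret bound stated for AHAG, where $\gamma=O(\log\log T)$, therefore has CCV $\Omega(T/(\log\log T)^2)$ on an interval. For $d\ge8$, even the static lower bound exceeds $\sqrt T$ by a polynomial factor.

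### 5.2 A Matching Algorithm: Design and Analysis

Let $\mathcal X\subseteq\mathbb B$ have nonempty interior; otherwise work in its span. The algorithm plays the mean of an exponential-weights distribution on the points not yet excluded. A violation at this mean gives it a lead over every feasible point. It spends the lead by staying a little closer to the centroid for the next $n$ rounds, during which any further significant violation must remove a sizeable piece of the set.

Put

$$L=d\ln T,\qquad\beta=L/10,\qquad h=\min\{1,\,54d^2T^{-2/(d+5)}\},\qquad n=\lfloor1/(h^2L)\rfloor.$$

Let $A_t=(\sum_{s\le t}\|\nabla_s\|^2)^{1/2}$, and divide time into epochs. An epoch starting on round $s$ has scale $A=A_{s-1}$. It closes on the first round $t$ with $A_t>2A$. Before its closing round, put

$$\ell_t=\nabla_t/A\quad(0/0=0),\qquad F_t(x)=\tfrac12\|x\|^2+\sum_{\tau=s}^t\langle\ell_\tau,x\rangle.$$

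In particular, each epoch starts afresh from $F_{s-1}(x)=\frac12\|x\|^2$.

> **Algorithm 3: Gradient-adaptive COCO**
>
> Set $S_0=\mathcal X$. On round $t$:
>
> 1. Let $y_t$ be the mean of the distribution $\mu_t\propto e^{-\beta F_{t-1}}$ on $S_{t-1}$, and let $c_t$ be the centroid of $S_{t-1}$.
> 2. If one of the previous $n$ rounds was a bold update, the round is *cautious*: play $x_t=(1-h)y_t+hc_t$. Otherwise it is *bold*: play $x_t=y_t$.
> 3. If $\mathrm{dist}(x_t,H_t)>2/T$, the round is an *update*: set $S_t=\{x\in S_{t-1}:\mathrm{dist}(x,H_t)\le2/T\}$. Otherwise set $S_t=S_{t-1}$.

The analysis uses three classical facts.

- **Grünbaum's inequality** (Lovász and Vempala, 2007). A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$.
- **The Brascamp–Lieb inequality** (1976). Suppose $\mu\propto e^{-U}$ on a convex body, where $U$ is $\beta$-strongly convex. Then the covariance of $\mu$ is at most $I/\beta$. Applying this to all exponential tilts of $\mu$ gives $\mathbb E_\mu e^{\langle a,x-\mathbb E_\mu x\rangle}\le e^{\|a\|^2/(2\beta)}$.
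- **John's theorem.** Every convex body has an affine image $S$ with $\mathbb B/d\subseteq S\subseteq\mathbb B$.

We also need the following lemma. Its proof, in Appendix A.3, uses the parallel-body idea from polytope approximation (Dudley, 1974).

**Lemma 10.** Let $\mathbb B\supseteq K_0\supseteq K_1\supseteq\cdots$ be nonempty compact convex sets, and put $\delta_t=\max_{x\in K_{t-1}}\mathrm{dist}(x,K_t)$. Then $\sum_t(\delta_t/18)^{(d+1)/2}\le1$.

**Theorem 11.** Suppose that some point of $\mathcal X$ satisfies every constraint. For each such point $u$, Algorithm 3 has

$$\mathrm{Regret}(u)\le50\sqrt V,\qquad\mathrm{CCV}\le C\,d^5\,T^{(d-1)/(d+5)}\ln T.$$

**Proof.** The set $\mathcal X_u=u+(\mathcal X-u)/T$ lies in $\mathcal X$ and within distance $2/T$ of $u$. It is therefore contained in every $S_t$. Its volume is $e^{-L}\mathrm{vol}(\mathcal X)$.

**Bounding Regret:** Fix an epoch, and let $I$ be its set of rounds other than the closing one. Then $\sum_{t\in I}\|\ell_t\|^2\le4$. Let $k$ be the number of bold updates in $I$, and put $Z_t=\int_{S_t}e^{-\beta F_t}$. For $t\in I$, Cauchy–Schwarz and Brascamp–Lieb give

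$$\frac{Z_t}{Z_{t-1}}\le\Big(\mathbb E_{\mu_t}e^{-2\beta\langle\ell_t,x\rangle}\Big)^{1/2}\mu_t(S_t)^{1/2}\le e^{-\beta\langle\ell_t,y_t\rangle+\beta\|\ell_t\|^2}\,\mu_t(S_t)^{1/2}.$$

On a bold update, $S_t$ lies in a halfspace that excludes $y_t$. Hence $\mu_t(S_t)^{1/2}\le(1-1/e)^{1/2}\le e^{-1/5}$.

The initial value of $Z$ is at most $\mathrm{vol}(\mathcal X)$. Since $(2/T)\sum_I\|\ell_t\|\le4$, integrating over $\mathcal X_u$ shows that the final value is at least

$$e^{-L}\,\mathrm{vol}(\mathcal X)\exp\Big(-\beta\Big(\tfrac12+4+\sum_{t\in I}\langle\ell_t,u\rangle\Big)\Big).$$

Taking logarithms, we obtain

$$\sum_{t\in I}\langle\ell_t,y_t-u\rangle\le8.5+\frac L\beta-\frac k{5\beta}=18.5-\frac{2k}L.$$

The set $I$ contains at most $(k+1)n$ cautious rounds, and $\|x_t-y_t\|\le2h$ on each of them. Therefore

$$\sum_{t\in I}\langle\ell_t,x_t-y_t\rangle\le4h\sqrt{(k+1)n}\le4\sqrt{\frac{k+1}L}\le4+\frac{2k}L.$$

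Adding the two bounds, the regret on $I$ is at most $22.5A$. The scales more than double, so they sum to at most $2\sqrt V$. A closing round contributes at most $2A_t$, and these terms sum to at most $4\sqrt V$. The total regret is at most $49\sqrt V$.

**Counting updates:** Bold updates are at least $n+1$ rounds apart. So there are at most $1+Th^2L$ of them.

To count cautious updates, divide time into stages. A stage starting on round $s$ has reference body $S=S_{s-1}$. It consists of the rounds $t\ge s$ with $\mathrm{vol}(S_{t-1})>\mathrm{vol}(S)/2$. There are at most $1+d\log_2T\le3L$ stages.

Fix a stage, and choose affine coordinates in which $\mathbb B/d\subseteq S\subseteq\mathbb B$. Centroids and convex combinations are preserved. For a cautious update $t$, there is a unit vector $v$ with $S_t\subseteq\{x:\langle v,x\rangle\le\langle v,x_t\rangle\}$. Put

$$w=\max_{x\in S_{t-1}}\langle v,x-c_t\rangle.$$

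By Grünbaum's inequality, the slab $\{0\le\langle v,x-c_t\rangle\le w\}$ meets $S$ in volume at least $\mathrm{vol}(S)/(2e)$. On the other hand, $S$ contains a double cone of total height at least $2/d$ over each of its sections orthogonal to $v$. Each such section therefore has area at most $d^2\,\mathrm{vol}(S)/2$. It follows that $w\ge1/(3d^2)$.

Since $y_t\in S_{t-1}$, we have $\langle v,x_t\rangle\le\max_{x\in S_{t-1}}\langle v,x\rangle-hw$. So some point of $S_{t-1}$ is at distance at least $h/(3d^2)$ from $S_t$. By Lemma 10, the stage has at most $(54d^2/h)^{(d+1)/2}$ cautious updates.

The total number $U$ of updates thus satisfies

$$U\le\min\big\{T,\ 1+Th^2L+3L(54d^2/h)^{(d+1)/2}\big\}\le C\,d^5\,T^{(d+1)/(d+5)}\ln T.$$

For $h<1$, the last inequality follows by substitution. For $h=1$, it follows from $T^{4/(d+5)}\le(54d^2)^2$.

**Bounding CCV:** Return to the original coordinates, and put $\delta_t=\max_{x\in S_{t-1}}\mathrm{dist}(x,S_t)$. Since $x_t\in S_{t-1}$, inequality (1) gives $g_t^+(x_t)\le2/T+\delta_t$. At most $U$ of the $\delta_t$ are nonzero. Hölder's inequality and Lemma 10 now give

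$$\mathrm{CCV}\le2+18\,U^{(d-1)/(d+1)}.\qquad\blacksquare$$

For $d\ge\ln T$ and constant $\gamma$, the lower bound of Theorem 9 is already $\Omega(T)$. The rate $\tilde\Theta(T^{(d-1)/(d+5)})$ therefore holds uniformly in $d$. For $2\le d\le6$, Theorem 11 also improves the CCV exponents cited in Section 1.1, although those algorithms know $G$.

## 6 Conclusion

We have characterized the trade-off between universal dynamic regret and constraint violation for learners that are not given the scale of the costs or of the comparator. For such learners, the second guarantee of Supantha and Sinha is optimal at every nontrivial path length in high dimension. Extending it to an unbounded domain replaces $1+P$ by $M^2(M+P)$. The gradient-adaptive guarantee of their subroutine cannot be carried over to the original costs without nearly linear violation.

Logarithmic gaps remain in Theorems 8 and 11. Our algorithms compute high-dimensional averages, and we make no claim about their running time. It would be useful to attain the dimension-dependent rates with gradient steps and projections alone.

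## Appendix

### A.1 Proof of Lemma 1

Put $a=K^{-2/(m+1)}/16$ and $\rho=2\sqrt a$. Let $\mathcal U$ be a maximal set of unit vectors in $\mathbb R^m$ with pairwise distances at least $\rho$. Distinct members of $\mathcal U$ have inner product at most $1-2a$.

The balls of radius $2\rho$ centered on $\mathcal U$ cover the shell $\{1\le\|x\|\le1+\rho\}$. Comparing volumes gives $|\mathcal U|(2\rho)^m\ge\rho$, that is,

$$|\mathcal U|\ge\tfrac12(16a)^{-(m-1)/2}.$$

Consider the points $rv$ with $v\in\mathcal U$ and $r\in\{1,1-a,1-2a,\dots\}\cap[1/2,1]$, listed by decreasing $r$. There are at least $|\mathcal U|/(2a)\ge4K$ of them.

If $r'v'$ comes after $rv$, then $\langle v,rv-r'v'\rangle\ge a$. Indeed, this quantity is at least $2ar$ when $r'=r$, and at least $r-r'$ otherwise. Also, $\langle v,rv\rangle\ge1/2\ge a$. For the first $K$ points of the list, set $p_k=rv/2$ and $v_k=v$. Then (2) and (3) hold for every $h\le a/2$. $\blacksquare$

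### A.2 Proof of Lemma 7

If $\bar G=0$, any weights will do. Otherwise let $c_{t,i}$ denote the losses, and put

$$\epsilon_i=\frac1{2\bar Gr_i\sqrt T},\qquad\pi_i=\frac1{Er_i},\qquad C_{t,i}=\sum_{s\le t}(c_{s,i}+\epsilon_ic_{s,i}^2).$$

Define

$$\Phi_t=\max_{\lambda\in\mathbb R}\Big\{\lambda-\sum_i\frac{\pi_i}{\epsilon_i}e^{\epsilon_i(\lambda-C_{t,i})}\Big\},$$

where the sum runs over the experts remaining after round $t$. At the maximizer $\lambda$ for $\Phi_{t-1}$, the numbers $w_{t,i}=\pi_ie^{\epsilon_i(\lambda-C_{t-1,i})}$ sum to one. Use them as the weights on round $t$.

Evaluate the expression defining $\Phi_t$ at this same $\lambda$. Retiring experts only increases it. Since $e^{-a-a^2}\le1-a$ for $|a|\le1/2$,

$$\Phi_t-\Phi_{t-1}\ge\sum_i\frac{w_{t,i}}{\epsilon_i}\Big(1-e^{-\epsilon_ic_{t,i}-\epsilon_i^2c_{t,i}^2}\Big)\ge\sum_iw_{t,i}c_{t,i}.$$

Taking $\lambda=0$ gives $\Phi_0\ge-2\bar G\sqrt T$. Keeping only the term of a surviving expert $i$ gives

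$$\Phi_t\le C_{t,i}+\frac{\ln(1/\pi_i)}{\epsilon_i}\le\sum_{s\le t}c_{s,i}+\bar Gr_i\sqrt T\Big(\tfrac12+2\ln(Er_i)\Big).$$

Summing the increments of $\Phi$ and using $r_i\ge1$ proves the lemma. $\blacksquare$

### A.3 Proof of Lemma 10

Suppose $\delta_t>0$, and let $p\in K_{t-1}$ attain it. Let $v$ be the unit vector pointing from the projection of $p$ on $K_t$ to $p$. Then $\langle v,x-p\rangle\le-\delta_t$ for all $x\in K_t$. Hence the cap

$$\{x\in p+2\mathbb B:\langle v,x-p\rangle>2-\delta_t\}$$

lies in $K_{t-1}+2\mathbb B$ and is disjoint from $K_t+2\mathbb B$. The caps for different $t$ are therefore disjoint subsets of $3\mathbb B$.

Since $\delta_t\le2$, the cap contains the interior of a cone of height $\delta_t$ and base radius $\sqrt{4\delta_t-\delta_t^2}\ge\sqrt{2\delta_t}$. Let $\nu_j$ be the volume of the $j$-dimensional unit ball, so that $\nu_d\le2\nu_{d-1}$. Comparing volumes gives

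$$\sum_t\frac{\nu_{d-1}}d(2\delta_t)^{(d-1)/2}\delta_t\le3^d\nu_d .$$

Finally, $2d\le2^d$, so

$$\sum_t\delta_t^{(d+1)/2}\le2d\,3^d\,2^{-(d-1)/2}\le18^{(d+1)/2}.\qquad\blacksquare$$
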